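# A Short Proof of Convergence for the Coordinate-Wise Median Hyperbox Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

The Hyperbox algorithm lets the clients of a federated learning system agree approximately on a vector without a server. In every round, a client moves to the midpoint of the box spanned by the coordinate-wise medians of all sets of $n-t$ vectors that it received. Cambus, Melnyk, Milentijević and Schmid showed that this process converges and satisfies box validity with up to $t<n/3$ Byzantine clients. We prove their theorem with one majority count and one reflection. The proof uses neither the median of all honest vectors nor trimmed boxes, and it does not need reliable broadcast. It covers every number $f\le t$ of actual failures and gives the contraction factor $1/2$, which is tight.

**Keywords:** approximate agreement, Byzantine failures, box validity, coordinate-wise median

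## 1 Introduction

In decentralized federated learning, each client aggregates the gradients of its peers by itself. Byzantine clients can give the honest clients different views, so the aggregation is repeated until the honest results are close. The process should bring the honest vectors together quickly, and it should keep them in the bounding box of the honest inputs.

The main theorem of Cambus et al. [3, Theorem 4.7] establishes both properties for the Hyperbox algorithm with the coordinate-wise median. Their proof, the only one we know of, has three parts:

1. The box of medians computed by a client is placed inside a trimmed box, and the trimmed box inside the honest bounding box [3, Theorem 4.3, Lemma 4.5, Corollary 4.8].
2. The *true median*, that of all honest vectors, is placed inside the box of every honest client [3, Lemma 4.6].
3. Distances from the true median are compared before and after a round.

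The true median is an inconvenient reference point. It is a median of $n-f$ vectors, whereas the algorithm takes medians of $n-t$ vectors. For $f<t$, the second part therefore needs an argument beyond the one given in [3] (see Section 5).

In this work, we use the median $c$ of *any* $n-t$ honest vectors instead. Every honest client computes $c$, so the second part disappears. The first part reduces to a majority count, with no trimmed box in between. The third becomes the observation that reflecting $c$ in the midpoint of a box keeps it in that box. The resulting proof, in Section 4.2, relies only on the definitions and on Observation 3.2. For completeness, Section 4.1 also proves the two centralized theorems of [3], which the main proof does not use.

## 2 Related work

Approximate agreement goes back to Dolev et al. [6], whose algorithms discard extreme values and average among the rest. Mendes et al. [10] treat vector inputs under convex validity, where the resilience depends on the dimension. Cambus and Melnyk [1] introduced the Hyperbox algorithm for the mean. It was then adapted to the geometric median [2] and to the coordinate-wise median [3]. Each of these three papers has a separate step that locates the aggregate of all honest vectors relative to the aggregates of subsets.

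It is well known that the midpoints of intervals with a common point span at most half of the original range. Charron-Bost, Függer and Nowak [5, Theorem 5] use this in networks without Byzantine nodes where any two processes receive a common value. Our reflection step is their calculation, for midpoints, in vector form. Khanchandani and Wattenhofer [8, Section VIII] give a short Byzantine analysis of this kind for a different rule, the midpoint of a trimmed interval. They need two counting lemmas: one for validity, and one to show that the true median survives the trimming. Our proof needs only a count of the first kind.

That count is standard in robust aggregation [7], and it also underlies [3, Theorem 4.3]. Singling out $n-t$ honest clients is the usual way to prove validity of safe areas [9, 10]. When $f=t$, our point $c$ is the true median, and our reason why it lies in every local box is the one given in [3, Lemma 4.6]. The ingredients are thus known. Our contribution is the choice of reference point for all $f\le t$ and the removal of the intermediate statements.

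## 3 Preliminaries

### 3.1 Model and aggregation rule

There are $n$ clients with inputs in $\mathbb R^d$. An unknown set of $f\le t$ clients is Byzantine, and the others are honest. Communication proceeds in synchronous rounds. In each round, an honest client (or the server, in the centralized setting) receives the current vector of every honest client, its own included. It also receives at most one arbitrary vector from each Byzantine client. Received vectors are counted with multiplicity.

We allow a Byzantine client to send different vectors to different recipients. The executions with reliable broadcast considered in [3] are a special case.

**Definition 3.1 (Coordinate-wise median).** The median of a sorted list of reals is its central entry, or the average of its two central entries if the length is even. For a multiset $S$ of vectors, $\mathrm{CWM}(S)$ is obtained by taking the median in each coordinate.

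**Observation 3.2.** *If more than half of the entries of a list lie in $[a,b]$, then so does its median.*

*Proof.* If a central entry were below $a$, then at least half of the entries would be below $a$. The same holds above $b$. So the central entries, and their average, lie in $[a,b]$. □

### 3.2 Hyperboxes and approximate agreement

A *hyperbox* is a product $B=\prod_{k=1}^d B[k]$ of intervals $B[k]=[a_k,b_k]$. Its side lengths are $|B[k]|=b_k-a_k$, and $\mathrm{Midpoint}(B)$ has coordinates $(a_k+b_k)/2$. The reflection $x\mapsto 2\,\mathrm{Midpoint}(B)-x$ maps $B$ to itself. We write $\mathrm{Box}(X)$ for the smallest hyperbox containing a finite nonempty set $X$.

**Definition 3.3 (Box validity).** The *trusted hyperbox* $\mathrm{TH}$ is the smallest hyperbox containing the honest inputs. An algorithm satisfies *box validity* if all honest outputs lie in $\mathrm{TH}$.

An algorithm solves *approximate agreement* if all honest clients terminate with outputs at pairwise distance at most $\varepsilon$, and *strong validity* holds: whenever the honest inputs all equal $v$, so do the honest outputs. Box validity implies strong validity, because in that case $\mathrm{TH}=\{v\}$.

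## 4 Hyperboxes of medians: algorithms and analysis

Both Hyperbox algorithms of [3] are built on the following box.

**Definition 4.1 (Median hyperbox).** For a multiset $M$ of at least $n-t$ vectors, let
$$\mathrm{CWMBox}(M)=\mathrm{Box}\{\mathrm{CWM}(S): S\subseteq M,\ |S|=n-t\}.$$

### 4.1 Centralized algorithms

Let the server receive a multiset $M$ of $m$ vectors, and put $q=n-t$. The *Minimum Diameter (MD) algorithm* returns $\mathrm{CWM}(S)$ for a subset $S\subseteq M$ of size $q$ with the smallest Euclidean diameter.

**Theorem 4.2** ([3, Theorem 4.3]). *For $t<n/3$, the MD algorithm returns a point of $\mathrm{TH}$.*

*Proof.* The set $S$ has more than $2t$ members, so more than half of them are honest. Apply Observation 3.2 in each coordinate. □

The *centralized Hyperbox algorithm* returns $\mathrm{Midpoint}(T\cap\mathrm{CWMBox}(M))$. Here $T$ is the server's locally trusted hyperbox: if $x_1\le\dots\le x_m$ are the received values in coordinate $k$, then $T[k]=[x_{m-q+1},x_q]$.

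**Theorem 4.3** ([3, Theorem 4.4]). *For $t<n/2$, the centralized Hyperbox algorithm is well defined and returns a point of $\mathrm{TH}$.*

*Proof.* Fix $k$. The interval $T[k]$ is nonempty because $q\le m<2q$. At least $q$ received values lie in $\mathrm{TH}[k]=[a,b]$, so $x_{m-q+1}\ge a$ and $x_q\le b$. Hence $T\subseteq\mathrm{TH}$.

The median of the $q$ smallest values is at most $x_q$, and the median of the $q$ largest is at least $x_{m-q+1}$. The interval $\mathrm{CWMBox}(M)[k]$ contains both medians, so it meets $T[k]$. □

### 4.2 The decentralized algorithm

Algorithm 1 is [3, Algorithm 3]. The original also computes a locally trusted hyperbox, which we omit because the update never reads it.

**Algorithm 1** Distributed Hyperbox algorithm, for client $i$ with input $v_i^0$

> **for** $r=1,2,\dots$ **do**
> 1. send $v_i^{r-1}$ to all clients
> 2. collect the received vectors in $M_i^r$
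> 3. set $v_i^r=\mathrm{Midpoint}(\mathrm{CWMBox}(M_i^r))$

Let $\mathrm{TH}^r=\mathrm{Box}\{v_i^r: i\text{ honest}\}$, so that $\mathrm{TH}^0=\mathrm{TH}$.

**Theorem 4.4** (Main theorem, [3, Theorem 4.7]). *Let $f\le t<n/3$. In every execution of Algorithm 1, for every round $r\ge1$ and every coordinate $k$,*
$$\mathrm{TH}^r\subseteq \mathrm{TH}^{r-1}\qquad\text{and}\qquad |\mathrm{TH}^r[k]|\le\tfrac12\,|\mathrm{TH}^{r-1}[k]|.$$
*In particular, the honest vectors never leave $\mathrm{TH}$, and they converge to a common point of $\mathrm{TH}$.*

*Proof.* Write $B=\mathrm{TH}^{r-1}$, and $B_i=\mathrm{CWMBox}(M_i^r)$ for each honest client $i$.

Since $n-t>2t$, more than half of any $n-t$ vectors in $M_i^r$ are honest. By Observation 3.2, their coordinate-wise median lies in $B$. Hence $v_i^r\in B_i\subseteq B$, which proves the inclusion.

Now fix any $n-t$ honest clients, and let $c$ be the coordinate-wise median of the vectors they send in round $r$. Every honest client $i$ receives these vectors, so $c\in B_i$ by definition. Reflecting $c$ in the midpoint $v_i^r$ of $B_i$ gives $2v_i^r-c\in B_i\subseteq B$, that is,
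$$v_i^r\in\tfrac12\,(c+B).$$
The right-hand side is a hyperbox that does not depend on $i$ and has half the side lengths of $B$. This proves the inequality.

The compact boxes $\mathrm{TH}^r$ are thus nested and shrink to a single point, which is the limit of every honest sequence $v_i^r$. □

The round bound of [3, Lemma 4.9] follows. Let $D$ be a bound on the side lengths of $\mathrm{TH}$ that is known to the clients.

**Corollary 4.5.** *Let $t<n/3$, and stop Algorithm 1 after $R$ rounds. If $2^R\ge D/\varepsilon$, it solves approximate agreement with box validity in the maximum norm. If $2^R\ge\sqrt d\,D/\varepsilon$, it does so in the Euclidean norm.*

*Proof.* The honest outputs lie in $\mathrm{TH}^R\subseteq\mathrm{TH}$, and the sides of $\mathrm{TH}^R$ have length at most $2^{-R}D$. □

## 5 Examples

We close with three examples in dimension one.

**Why avoid the true median?** Let $n=4$, $t=1$ and $f=0$, with inputs $0,0,1,1$. The true median is $1/2$, while any three inputs have median $0$ or $1$. The true median is therefore not always one of the computed medians, as the proof of [3, Lemma 4.6] assumes. The lemma can be repaired by comparing the true median with the medians of the $n-t$ smallest and the $n-t$ largest honest values. With the reference point $c$, neither the lemma nor its repair is needed.

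**Can the factor $1/2$ be lowered?** Let $n=4$ and $t=f=1$, with honest values $0,0,\delta$ for some $\delta>0$. The Byzantine client delivers $\delta$ to the third client and nothing to the other two. This is allowed in [3], where honest clients accept either the same value from a faulty sender or none.

The first two clients compute only the median $0$. The third computes the medians $0$ and $\delta$ and moves to $\delta/2$. The new values are $0,0,\delta/2$, and the attack can be repeated in every round. So Theorem 4.4 is tight, and the strict inequality written in the proof of [3, Theorem 4.7] must be read as non-strict.

**Can Algorithm 1 tolerate more failures?** Let $n/3\le t<n$ and $f=t$. Suppose that all honest inputs are $0$, and that the Byzantine clients send $1$ to everyone in the first round and are silent afterwards. In the first round, one set of $n-t$ received values has median $0$. Another contains $\min\{t,n-t\}\ge(n-t)/2$ ones and so has median at least $1/2$. All honest clients move to the same value, which is at least $1/4$, and remain there. Since $\mathrm{TH}=\{0\}$, box validity fails.

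## References

[1] Mélanie Cambus and Darya Melnyk. 2023. Centroid Approximation with Multidimensional Approximate Agreement Protocols. arXiv:2306.12741. Earlier title: Improved Solutions for Multidimensional Approximate Agreement via Centroid Computation.

[2] Mélanie Cambus, Darya Melnyk, Tijana Milentijević, and Stefan Schmid. 2025. Approximate Agreement Algorithms for Byzantine Collaborative Learning. In *SPAA 2025*, 89–100. arXiv:2504.01504.

[3] Mélanie Cambus, Darya Melnyk, Tijana Milentijević, and Stefan Schmid. 2025. Coordinate-Wise Median in Byzantine Federated Learning. In *International Workshop on Secure and Efficient Federated Learning (FL-AsiaCCS 2025)*.

[4] Bernadette Charron-Bost, Matthias Függer, and Thomas Nowak. 2016. Multidimensional Asymptotic Consensus in Dynamic Networks. arXiv:1611.02496.

[5] Bernadette Charron-Bost, Matthias Függer, and Thomas Nowak. 2015. Amortized Averaging Algorithms for Approximate Consensus. arXiv:1512.04222. See [4] for the multidimensional setting.

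[6] Danny Dolev, Nancy A. Lynch, Shlomit S. Pinter, Eugene W. Stark, and William E. Weihl. 1986. Reaching Approximate Agreement in the Presence of Faults. *J. ACM* 33, 3, 499–516.

[7] Sadegh Farhadkhani, Rachid Guerraoui, Nirupam Gupta, Rafael Pinot, and John Stephan. 2022. Byzantine Machine Learning Made Easy by Resilient Averaging of Momentums. arXiv:2205.12173.

[8] Pankaj Khanchandani and Roger Wattenhofer. 2021. Byzantine Agreement with Unknown Participants and Failures. arXiv:2102.10442.

[9] Darya Melnyk. 2026. Faster Convergence of Multidimensional Approximate Agreement via Smallest Enclosing Balls. arXiv:2609.01490.

[10] Hammurabi Mendes, Maurice Herlihy, Nitin Vaidya, and Vijay K. Garg. 2015. Multidimensional Agreement in Byzantine Systems. *Distributed Computing* 28, 6, 423–441.
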